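\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pv}{\operatorname{pv}\!}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\begin{frontmatter}

\title{Scheduled Relaxation Jacobi method: uniqueness of the optimal parameters\\ and sharp convergence rate for any number of levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Scheduled Relaxation Jacobi (SRJ) method solves discretized elliptic equations by repeating $P$ relaxation weights with prescribed frequencies. When the spectrum is known to lie in a positive interval whose endpoints have ratio $K$, the best parameters solve a non-convex minimax problem, which has been treated numerically for $P\le15$. We prove that, for every $P$ and every $K>1$, the optimal scheme is unique and is the only admissible solution of the non-linear system used to compute it. We then determine its efficiency. For all $P\ge1$, $K\ge2$ and $0<\varepsilon\le1/2$, the least number of iterations that damps the whole interval by a factor $\varepsilon$, in exact arithmetic and with at most $P$ distinct weights, is $K^{\alpha(r)}\log(1/\varepsilon)$ up to absolute constant factors. Here $r=K^{1/P}$, and $\alpha(r)\in(1/2,1)$ is the root of an explicit scalar equation. This order is attained by schemes with weights in geometric progression and integer repetition numbers given by a formula.
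\end{abstract}

\end{frontmatter}

\section{Introduction}

Elliptic partial differential equations describe equilibria in many branches of physics and engineering, and their discretization leads to large sparse linear systems. The Jacobi iteration for these systems is easy to program and to parallelize. However, it needs a number of iterations proportional to the condition number $K$, which is of order $N^2$ on a grid with $N$ points per dimension.

Yang and Mittal \cite[YM14 henceforth]{YM} accelerated it with the Scheduled Relaxation Jacobi (SRJ) method, in which $P$ weights, or levels, are repeated with different frequencies. They obtained the parameters for $P\le5$ from a non-linear system of necessary conditions for optimality. Adsuara, Cordero-Carri\'on, Cerd\'a-Dur\'an and Aloy \cite[ACCA16 henceforth]{ACCA} reduced this system analytically and solved it numerically up to $P=15$, beyond which its sensitivity became an obstacle. They observed that the weights are roughly equally spaced on a logarithmic scale. These computations leave open whether a solution of the system must be the global optimum, how much acceleration $P$ levels can give at a given resolution, and how to choose the parameters when the system is out of numerical reach.

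Two related problems are well understood. If the number of levels is unrestricted, the best weights are the reciprocals of the zeros of a Chebyshev polynomial, and the number of iterations is of order $\sqrt K$ \cite{Young,CJM}. If the frequencies are prescribed and only the weights vary, one meets the generalized Chebyshev polynomials of Bojanov \cite{Bojanov}, extended to real multiplicities and general kernels by Farkas, Nagy and R\'ev\'esz \cite{FNR}. In the SRJ problem the number of levels is fixed and the frequencies are free, so neither theory determines the optimum.

In this paper we answer the three questions, in the setting of YM14 and ACCA16: exact arithmetic and the worst case over a positive spectral interval. The non-linear system has exactly one admissible solution, which is the global optimum (Theorem~\ref{th:unique}). For $K\ge2$, the number of iterations needed to halve the error is $K^{\alpha(r)}$, with $r=K^{1/P}$, up to constant factors independent of both $P$ and $K$ (Theorem~\ref{th:law}). The exponent is the unique $\alpha\in(0,1)$ such that
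\begin{equation}\label{eq:alpha}
\max_{1<t<r}\ \sum_{i\in\mathbb Z}r^{\alpha i}\log\bigl|1-t/r^{i}\bigr|=0 .
\end{equation}
Solving this one equation gives a scheme of optimal order for any $P$.

The main step is to show that every critical point of the optimization problem is a non-degenerate minimum. The same holds for a scale-periodic version of the problem, and there it forces the optimum to be a geometric progression. The surrounding tools are classical. We equalize maxima by global inversion, as in \cite{dBP,FNR}, and count critical points by topological degree, as is done for quadrature formulae \cite{Barrow}. We also use conformal maps onto comb domains \cite{EY}. The periodic result resembles Dubinin's theorems on equally spaced radial slits \cite{Dubinin}, but our domains lack the reflection symmetries on which his method relies.

We fix the notation in Sect.~\ref{sec:srj} and prove uniqueness in Sect.~\ref{sec:opt}. The exponent, the explicit schemes and the sharp rate are obtained in Sect.~\ref{sec:res}. In Sect.~\ref{sec:ex} we apply the results to the Laplace model problem and compare them with the tables of ACCA16. Sect.~\ref{sec:con} discusses their limitations.

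\section{SRJ schemes}\label{sec:srj}

Let $\mathcal Au=\phi$ be a symmetric positive definite system with diagonal $\mathcal D$, and suppose that the eigenvalues of $\mathcal D^{-1}\mathcal A$ lie in $[a,b]$, where $0<a<b$. These endpoints are called $\kappa_m$ and $\kappa_M$ in ACCA16. We put $K=b/a$. The step $u\mapsto u+\omega\mathcal D^{-1}(\phi-\mathcal Au)$ multiplies the error component with eigenvalue $\kappa$ by $1-\omega\kappa$. Suppose that real weights $\omega_1>\dots>\omega_P$ are used $q_1,\dots,q_P$ times, in any order, and set $M=\sum q_i$ and $\beta_i=q_i/M$. The amplification factor per iteration is
\[
\Gamma(\kappa)=\prod_{i=1}^P|1-\omega_i\kappa|^{\beta_i}.
\]
As in YM14, a \emph{scheme} may have arbitrary real frequencies $\beta_i>0$ with sum one. Its \emph{rate} is $-\log\max_{[a,b]}\Gamma$. We denote by $R_P(K)$ the supremum of the rates of all schemes with at most $P$ levels. We denote by $M_P(K,\varepsilon)$ the least $M$ for which some $M$ steps, with at most $P$ distinct weights, satisfy $\max_{[a,b]}\Gamma^M\le\varepsilon$. Both quantities depend on the interval only through $K$, and
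\begin{equation}\label{eq:MR}
M_P(K,\varepsilon)\ge\frac{\log(1/\varepsilon)}{R_P(K)},\qquad R_P(K)\ge R_1(K)=\log\frac{K+1}{K-1}.
\end{equation}
The letters $c$ and $C$ stand for positive absolute constants, $\C_+$ is the upper half-plane, and $\operatorname{pv}$ denotes a principal value.

\section{Characterizing the optimal parameters}\label{sec:opt}

\subsection{The optimization problem and its periodic version}

We describe a scheme by its zeros $x_i=1/\omega_i$ and its cumulative frequencies $y_i$, so that $\beta_i=y_i-y_{i-1}$. Two cases will be treated together.

In the \emph{finite case}, $0=y_0<y_1<\dots<y_P=1$ and $a<x_1<\dots<x_P<b$. Such parameters are called \emph{admissible}.

In the \emph{periodic case}, a multiplier $Y>1$ is fixed, the indices run over $\mathbb Z$, and
\[
1=y_0<\dots<y_P=Y,\quad y_{i+P}=Yy_i,\qquad 1=x_0<\dots<x_P=T,\quad x_{i+P}=Tx_i .
\]
The period $T$ is one of the unknowns. We require $T>Y$, which makes the series below converge.

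In both cases $y=(y_1,\dots,y_{P-1})$ ranges over an open simplex $\Sigma$, which is a point if $P=1$. Put
\[
U(z)=\sum_i\beta_i\log|1-z/x_i|,\qquad F(z)=\sum_i\frac{\beta_i}{z-x_i}.
\]
Thus $U=\log\Gamma$ in the finite case and $U(Tz)=YU(z)$ in the periodic case. We have $\im F<0$ in $\C_+$, while $U'=F$ and $F'<0$ on the real axis. Hence $F$ has one simple zero $\kappa_j$ in each interval $I_j=(x_j,x_{j+1})$, and no other zeros. The point $\kappa_j$ maximizes $U$ on $I_j$. In the finite case we also set $\kappa_0=a$ and $\kappa_P=b$; these maximize $U$ on $[a,x_1]$ and $[x_P,b]$. Integration against the arcsine distribution of $[a,b]$ gives, in the finite case,
\begin{equation}\label{eq:cap}
\max_{[a,b]}U\ge\log\frac{b-a}{4b}.
\end{equation}

A scheme is \emph{equalized} if all the $U(\kappa_j)$ have the same value $m$. In the periodic case this forces $m=0$.

\subsection{The non-linear system}

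The finite case of the next lemma is known \cite{Bojanov,FNR}. We include its short proof.

\begin{lemma}\label{lem:eq}
For every $y\in\Sigma$ exactly one choice of zeros is equalized. It depends smoothly on $y$, and on $Y$ in the periodic case. For fixed $Y$, its period $T$ stays in a compact subset of $(Y,\infty)$ as $y$ ranges over $\Sigma$.
\end{lemma}

\begin{proof}
Map the zeros to $(U(\kappa_j)-U(\kappa_0))_{j=1}^P$ in the finite case, and to $(U(\kappa_j))_{j=0}^{P-1}$ in the periodic case. The domain is a convex open subset of $\mathbb R^P$. By Hadamard's theorem it suffices to show that the map is a proper local diffeomorphism into $\mathbb R^P$.

A variation $\dot x$ changes $U(\kappa_j)$ by $\varphi(\kappa_j)$, where $\varphi(z)=\sum_i\beta_i\dot x_iz/(x_i(x_i-z))$. Suppose that $\dot x$ is in the kernel of the differential. In the finite case, the rational function $\varphi$ has degree at most $P$ and takes the same value at $P+1$ points. It is therefore constant, and $\dot x=0$. In the periodic case, $\varphi$ vanishes at every $\kappa_j$, so $\xi=\varphi/(zF)$ is holomorphic in $\C\setminus\{0\}$. Differentiating $U(Tz)=YU(z)$ gives $\xi(Tz)=\xi(z)-\dot T/T$, and the Laurent series shows that $\xi$ is constant. Since $\xi(x_i)=-\dot x_i/x_i$ and $\dot x_0=0$, again $\dot x=0$.

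In the finite case, near the boundary of the domain one of the $P+1$ intervals cut out by the zeros is short. Its maximum tends to $-\infty$, so Eq.~\eqref{eq:cap} proves properness.

In the periodic case, suppose first that $T\to\infty$. Choose $j\in\{0,\dots,P-1\}$ with the largest ratio $x_{j+1}/x_j$ and put $t=\sqrt{x_jx_{j+1}}$. For large $T$,
\[
U(t)\ge\log(t/x_j-1)-\frac{2t}{x_{j+1}}\,Y^2\sum_{n\ge0}(Y/T)^n\longrightarrow+\infty .
\]
If $T\downarrow Y$, the terms with $i>P$ contribute at most $-\sum_{i>P}\beta_i/x_i\to-\infty$ on $[1,T]$, and the sum of the others is bounded above. Both estimates are uniform in $y$, which proves the last assertion. Finally, if $T$ is bounded and $I_j$ shrinks to a point, then $U(\kappa_j)\to-\infty$. So the map is proper.
\end{proof}

From now on the zeros are those of Lemma~\ref{lem:eq}. The function to be minimized on $\Sigma$ is
\[
E(y)=m\quad\text{(finite case)},\qquad E(y)=-\log T\quad\text{(periodic case)}.
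\]
The system $\mathcal S$ of YM14 and ACCA16 requires that $\Gamma(\kappa_0)=\dots=\Gamma(\kappa_P)$, and that these values be stationary with respect to the frequencies for a suitable choice of the derivatives $\partial\omega_i/\partial\beta_j$. By the local invertibility just proved, those derivatives must be the ones of the equalizing weights. Hence \emph{the admissible solutions of $\mathcal S$ are the critical points of $E$ in the finite case.}

To differentiate $E$ we introduce a dual function:
\begin{equation}\label{eq:H}
H=\frac1{pF},\qquad p(z)=\begin{cases}z(z-a)(z-b)&\text{(finite case)},\\-z^2&\text{(periodic case)}.\end{cases}
\end{equation}
It has simple zeros at the $x_i$ and simple poles at the $\kappa_j$, with residues $\lambda_j>0$. Let $g$ be a primitive of $H$ in $\C_+$ and let $G=\re g$. Values on the real axis are always limits from $\C_+$. The function $G$ decreases on $(x_j,\kappa_j)$ and increases on $(\kappa_j,x_{j+1})$. In the finite case $H\sim z^{-2}$ at infinity, and its only other pole is $0$. We can therefore take
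\begin{equation}\label{eq:g}
g(z)=\sum_{j=0}^P\lambda_j\log(1-\kappa_j/z),\qquad\text{with}\quad\sum_{j=0}^P\lambda_j\kappa_j=1 .
\end{equation}
We put $\Lambda=\sum_j\lambda_j\in[1/b,1/a]$ in the finite case, and $\Lambda=1$ in the periodic case.

In the periodic case, multiplying all frequencies by a constant does not move the zeros. So $E$ extends to a function of $(y_0,\dots,y_{P-1})$ that is homogeneous of degree zero, and we may also differentiate with respect to $y_0$.

Fix an index $k$ and let a dot denote $\partial/\partial y_k$ at fixed $z$. With principal logarithms, define in $\C_+$
\begin{equation}\label{eq:f}
f(z)=\sum_i\beta_i\log(1-z/x_i)-m,\qquad Z=H\dot f .
\end{equation}
Then $f'=F$ and $\im f=-\pi y_j$ on $I_j$. On the real axis we have
\begin{equation}\label{eq:bc}
\im\dot f=-\pi w,\qquad\re\dot f(\kappa_j)=0\quad\text{for all }j,
\end{equation}
where $w=1$ on $I_k$ (and $w=Y^n$ on $I_{k+nP}$ in the periodic case) and $w=0$ elsewhere. The second identity is the derivative of $\re f(\kappa_j)=0$, because each $\kappa_j$ is either fixed or a zero of $F$. It follows that $Z$ has at most a simple pole at $\kappa_j$, with purely imaginary residue $-{\rm i}\pi\lambda_jw(\kappa_j)$. Also, $Z$ is bounded near each $x_i$, where the zero of $H$ cancels the singularity of $\dot f$.

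\begin{lemma}\label{lem:grad}
We have $\Lambda\,\partial E/\partial y_k=G(x_k)-G(x_{k+1})$. At a critical point of $E$ in $\Sigma$, all the $G(x_i)$ have the same value $G_0$.
\end{lemma}

\begin{proof}
In the finite case, multiply $\re\dot f(\kappa_j)=0$ by $\lambda_j$ and sum over $j$. By Eq.~\eqref{eq:g},
\[
\Lambda\dot m=\sum_i\dot\beta_iG(x_i)+\sum_i\beta_i\dot x_iH(x_i)=G(x_k)-G(x_{k+1}).
\]
In the periodic case, differentiating $f(Tz)=Yf(z)$ shows that $zZ(z)$ increases by $\dot T/T$ when $z$ is replaced by $Tz$. Integrate $Z$ around the upper half of $1<|z|<T$, indented at $\kappa_k$, and take imaginary parts. The two large arcs give $\pi\dot T/T$. The negative axis and the indentation give zero, and the positive axis gives $-\pi\pv\int_{I_k}H\,dt$. Hence $\dot T/T=G(x_{k+1})-G(x_k)$.

The last assertion is immediate in the finite case. In the periodic case, homogeneity gives $\partial E/\partial y_0=0$ at a critical point. The remaining indices follow from $H(Tz)=H(z)/(TY)$.
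\end{proof}

\subsection{The second variation}

In this subsection $y$ is a critical point and $\Psi=G_0-G$. On each $I_j$ the function $\Psi$ is positive. It has a logarithmic singularity at $\kappa_j$ and vanishes to second order at both ends. We shall use the kernel
\[
J(z,t)=\frac{p'(z)}{(t-z)^2}+\frac{4p(z)}{(t-z)^3}.
\]

\begin{lemma}\label{lem:rep}
At a critical point,
\begin{equation}\label{eq:Hdot}
\dot H=(pZH)'+HS,\qquad S(z)=-\int w(t)\Psi(t)J(z,t)\,dt .
\end{equation}
Moreover, $\partial_zJ(z,t)<0$ for distinct $z,t\in[a,b]$ in the finite case, and for distinct $z,t>0$ in the periodic case.
\end{lemma}

\begin{proof}
Put $X=pZ$, so that $\dot f=XF$. Using $\dot F=(XF)'$ and $F'/F=-p'/p-H'/H$, we get
\begin{equation}\label{eq:calc}
\dot H=-H\dot F/F=(XH)'+H\,(Xp'/p-2X')=(pZH)'-H\,(p'Z+2pZ').
\end{equation}
We compare $Z$ with
\[
Z_0(z)=\int\frac{w(t)\Psi(t)}{(t-z)^2}\,dt=-\pv\int\frac{w(t)H(t)}{t-z}\,dt .
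\]
The integration by parts is valid because $\Psi$ vanishes at the ends of each $I_j$; this is where criticality is used. By the Plemelj formulae, $\im Z_0=-\pi wH=\im Z$ on the real axis. Moving the contour below $\kappa_j$ shows that $Z_0$ has the same polar part there as $Z$. Also, $Z_0$ is bounded near the $x_i$, since $H(x_i)=0$. By reflection, $Z-Z_0$ extends holomorphically to $\C\setminus\{0\}$.

In the finite case, $\dot f(0)=-\dot m=0$, so the extension is entire. It vanishes at infinity, where $\dot f$ is bounded. Hence $Z=Z_0$. In the periodic case, $w\Psi$ is invariant under $t\mapsto Tt$. Thus the first integral converges and $zZ_0$ is invariant as well. So is $zZ$, since $\dot T=0$. Hence $Z-Z_0$ is a multiple of $1/z$, which does not contribute to $p'Z+2pZ'$. In both cases Eq.~\eqref{eq:calc} gives Eq.~\eqref{eq:Hdot}.

Finally, $\partial_zJ=D/(t-z)^4$, where $D=12p(z)+6p'(z)(t-z)+p''(z)(t-z)^2$. In the periodic case $D=-2(z^2+4zt+t^2)<0$. In the finite case
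\[
D=6(z+t)(zt+ab)-2(a+b)(z^2+4zt+t^2).
\]
By symmetry we may assume $a\le z<t\le b$. Then $\partial D/\partial b\le2(2z^2-zt-t^2)<0$, so it suffices to take $b=t$. The result is affine in $a\in[0,z]$. Its values at $a=0$ and $a=z$ are $2t(2z^2-zt-t^2)$ and $-2(z+t)(t-z)^2$, and both are negative.
\end{proof}

\begin{lemma}\label{lem:hess}
At every critical point, the Hessian $(E_{jk})_{j,k=1}^{P-1}$ is positive definite.
\end{lemma}

\begin{proof}
We first show that $E_{jk}<0$ for $j\ne k$, including the index $0$ in the periodic case. Since $H(x_i)=0$, Lemma~\ref{lem:grad} gives
\[
\Lambda E_{jk}=\dot G(x_j)-\dot G(x_{j+1})=-\re\int_{x_j}^{x_{j+1}}\dot H\,dz,
\]
where the path is $I_j$ indented above $\kappa_j$. The function $pZH$ vanishes at both ends. The function $S$ is real analytic on $I_j$ and grows at most logarithmically at the ends. Lemma~\ref{lem:rep} and an integration by parts therefore give
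\begin{equation}\label{eq:off}
\Lambda E_{jk}=-\pv\int_{I_j}HS\,dz=-\int_{I_j}\Psi S'\,dz=\int_{I_j}\!\int\Psi(z)\,w(t)\Psi(t)\,\partial_zJ(z,t)\,dt\,dz<0 .
\end{equation}

It now suffices to find positive numbers $v_1,\dots,v_{P-1}$ with $d_k:=\sum_{j=1}^{P-1}v_jE_{jk}>0$ for $1\le k<P$, because
\[
\sum_{j,k}E_{jk}u_ju_k=\sum_k\frac{d_k}{v_k}u_k^2-\sum_{j<k}E_{jk}v_jv_k\Bigl(\frac{u_j}{v_j}-\frac{u_k}{v_k}\Bigr)^2 .
\]
In the periodic case take $v_j=y_j$. Homogeneity gives $d_k=-y_0E_{0k}>0$.

In the finite case take
\[
v_j=\sum_{i\le j}\beta_i(\bar x-x_i),\qquad\bar x=\sum_{i=1}^P\beta_ix_i .
\]
These numbers are positive for $1\le j<P$, since the $x_i$ increase. Summation by parts gives $\Lambda d_k=\sum_i\beta_i(\bar x-x_i)\dot G(x_i)$. To evaluate this sum, consider $(\bar x-z)F(z)\dot g(z)$ in $\C_+$. It is $O(z^{-2})$ at infinity, because $\sum\lambda_j\kappa_j$ does not depend on $y$. It has at most simple poles at the $x_i$. Its other singularities are at most logarithmic, since $F$ vanishes at those $\kappa_j$ that move. On the real axis, $\im\dot g$ vanishes outside $[0,b]$ and equals $\pi\eta$ inside, where
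\[
\eta(t)=\sum_{j:\ \kappa_j>t}\dot\lambda_j .
\]
The imaginary part of Cauchy's theorem now reads
\begin{equation}\label{eq:key}
\Lambda d_k=\pv\int_0^b(\bar x-t)\,U'(t)\,\eta(t)\,dt .
\end{equation}

We claim that $\eta<0$ on $(0,b)$. Taking residues in Eq.~\eqref{eq:Hdot} at $0$ and at $\kappa_j$, $j\ne k$, we find
\[
\dot\Lambda=\Lambda S(0),\qquad\dot\lambda_j=\lambda_jS(\kappa_j).
\]
For $t\in I_k$ we have $J(0,t)>0$, $J(a,t)<0$ and $J(b,t)>0$. Since $\partial_zJ<0$, the kernel is negative for $a\le z<t$ and positive for $t<z\le b$. Thus $\dot\Lambda<0$, $\dot\lambda_j>0$ for $j<k$, and $\dot\lambda_j<0$ for $j>k$. For $t\ge\kappa_k$, all terms of $\eta(t)$ are negative. For $t<\kappa_k$, we have $\eta(t)=\dot\Lambda-\sum_{\kappa_j\le t}\dot\lambda_j<0$. This proves the claim.

On $(0,a)$ we have $(\bar x-t)U'(t)<0$. On each interval $(\kappa_{i-1},\kappa_i)$ the function $\eta$ is constant, and equalization gives
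\[
\pv\int_{\kappa_{i-1}}^{\kappa_i}(\bar x-t)U'(t)\,dt=\int_{\kappa_{i-1}}^{\kappa_i}(U-m)\,dt<0 .
\]
Every part of the integral in Eq.~\eqref{eq:key} is therefore positive, and $d_k>0$.
\end{proof}

\subsection{Uniqueness of the optimal schemes}

\begin{lemma}\label{lem:one}
In both cases $E$ has exactly one critical point in $\Sigma$, and this point is its global minimum.
\end{lemma}

\begin{proof}
We may assume $P\ge2$. Fix $y^\circ\in\Sigma$, with frequencies $\beta_i^\circ$. By Lemma~\ref{lem:grad},
\begin{equation}\label{eq:rad}
\Lambda\,\nabla E(y)\cdot(y-y^\circ)=\sum_{i=1}^P(\beta_i-\beta_i^\circ)\,G(x_i).
\end{equation}
We show that this tends to $+\infty$ as $y\to\partial\Sigma$. Adding a constant to $G$ does not change the sum, so we normalize $G$ to vanish at a fixed point of $\C_+$.

By Lemma~\ref{lem:eq} and Eq.~\eqref{eq:cap}, we can pass to a subsequence along which $\beta_i$, $x_i$, $\kappa_j$ and $m$ have finite limits. We mark limits with a star and form $U^*$ and $F^*$ from the terms with $\beta_i^*>0$. Then $U^*\le m^*$ on $[a,b]$ in the finite case, and on $(0,\infty)$ in the periodic case. Upper semicontinuity gives $U^*(\kappa_j^*)=m^*$ for every $j$.

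If $\beta_i^*>0$, then $U^*(x_i^*)=-\infty$, so $x_i^*$ differs from all the $\kappa_j^*$. If $\beta_i^*=0$, then $U^*$ has no singularity on $[\kappa_{i-1}^*,\kappa_i^*]$ and is maximal at both ends. Strict concavity forces $\kappa_{i-1}^*=x_i^*=\kappa_i^*$. This point is an interior maximum of $U^*$ or an endpoint of $[a,b]$, so $pF^*$ vanishes there.

The function $H$ converges to $1/(pF^*)$ locally uniformly in $\C_+$, and uniformly on a small circle around $x_i^*$. Inside the circle it is the sum of its polar parts and of its Cauchy integral over the circle, which converges. Consequently
\[
G(x_i)={\sum_j}'\lambda_j\log|x_i-\kappa_j|+O(1),
\]
where the sum runs over those $j$ with $\kappa_j^*=x_i^*$, and $\sum'\lambda_j$ converges. If $\beta_i^*>0$, the sum is empty and $G(x_i)$ is bounded. If $\beta_i^*=0$, the limit of $\sum'\lambda_j$ is positive, since otherwise $1/(pF^*)$ would have no pole at $x_i^*$. Then $G(x_i)\to-\infty$. At least one $\beta_i^*$ vanishes, so the expression in Eq.~\eqref{eq:rad} tends to $+\infty$.

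Let $\Sigma'$ be a closed copy of $\Sigma$, contracted slightly towards $y^\circ$. Outside the interior of $\Sigma'$ we have $\nabla E\cdot(y-y^\circ)>0$. Hence $E$ attains its minimum, all its critical points lie in the interior of $\Sigma'$, and $\nabla E$ has Brouwer degree one on $\Sigma'$. By Lemma~\ref{lem:hess}, every critical point contributes $+1$ to this degree. So there is exactly one.
\end{proof}

\begin{theorem}\label{th:unique}
For every $P\ge1$ and $K>1$, the system $\mathcal S$ has exactly one admissible solution. It is the only scheme with at most $P$ levels whose rate is $R_P(K)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}, it remains to show that an optimal scheme exists, and that every optimal scheme is admissible and equalized with $P$ levels.

Moving a weight outside $[1/b,1/a]$ to the nearest point of this interval strictly decreases $|1-\omega t|$ for all $t\in[a,b]$. So we may restrict the weights to this interval, and optimal weights must lie in it. If zero frequencies and repeated weights are allowed, the parameters form a compact set on which $\max_{[a,b]}U$ is lower semicontinuous. Hence an optimum exists. Let it have $P'$ distinct weights with positive frequency.

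Suppose that $P'<P$. Replace one weight $\omega$ by the two weights $\omega\pm\delta$, each with half its frequency. This replaces $(1-\omega t)^2$ by $|(1-\omega t)^2-\delta^2t^2|$. For small $\delta$, the function $\Gamma$ decreases near its maximum points and stays below its old maximum elsewhere. This contradicts optimality, so $P'=P$.

By strict concavity, $U$ has at most one maximum point in each component of $[a,b]\setminus\{x_1,\dots,x_P\}$. Suppose that its global maximum is attained at no more than $P$ points $t_j$. The matrix $\partial U(t_j)/\partial\omega_i=-\beta_ix_it_j/(x_i-t_j)$ is a rescaled Cauchy matrix, so it has full rank. A small change of the weights then lowers $U$ near all the $t_j$, which is again a contradiction. Hence the maximum is attained at $P+1$ points, and the scheme is admissible and equalized.
\end{proof}

For $s>1$, let $r(s)>s$ be the period of the equalized periodic scheme with one level and multiplier $s$.

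\begin{theorem}\label{th:per}
Every equalized periodic scheme with $P$ levels per period and multiplier $Y$ satisfies $T\le r(Y^{1/P})^P$. Equality holds if and only if $y_j=Y^{j/P}$ for all $j$.
\end{theorem}

\begin{proof}
Put $s=Y^{1/P}$ and $r=r(s)$. The one-level scheme $y_j=s^j$, $x_j=r^j$ is also an equalized $P$-level scheme, with period $r^P$. For this scheme $H(rz)=H(z)/(rs)$. By Lemma~\ref{lem:grad}, the numbers $y_k\,\partial E/\partial y_k$, $0\le k<P$, are all equal. Their sum is zero by homogeneity. So this scheme is a critical point, and Lemma~\ref{lem:one} applies.
\end{proof}

\section{Results on the convergence rate}\label{sec:res}

We first study the function $r(s)$. We then truncate the geometric scheme to obtain a finite cycle, and use Theorem~\ref{th:per} to show that no scheme is better by more than a constant factor.

\subsection{The exponent}

For $1<s<r$ put
\[
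V(z)=\sum_{i\in\mathbb Z}s^i\log|1-z/r^i| .
\]
Up to a positive factor, this is the function $U$ of a periodic scheme with one level. Thus $r=r(s)$ if and only if $\max_{(1,r)}V=0$, and in that case $V\le0$ on $(0,\infty)$.

\begin{lemma}\label{lem:alpha}
For each $r>1$, Eq.~\eqref{eq:alpha} has exactly one solution $\alpha(r)\in(0,1)$. It is smooth in $r$ and exceeds $1/2$. The function $s(r)=r^{\alpha(r)}$ is increasing and is the inverse of $r(s)$. Moreover,
\begin{equation}\label{eq:asy}
\alpha(r)=\frac12+\frac{\log2}{2\pi^2}\log r+O(\log^2r)\quad(r\to1),\qquad r^{1-\alpha(r)}\to\gamma\quad(r\to\infty),
\end{equation}
where $\gamma=4.591\ldots$ solves $\log(\gamma-1)=\gamma/(\gamma-1)$. In particular, with $s=s(r)$,
\begin{equation}\label{eq:ratio}
\frac{1-1/s}{1-s/r}\le C\qquad\text{for all }r>1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $r=r(s)$ and let $\kappa\in(1,r)$ maximize $V$. The numbers $\log|1-\kappa/r^i|$ are positive for $i$ below some $i_0$ and non-positive from $i_0$ on. Since $V(\kappa)=0$,
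\[
s\,\partial_sV(\kappa)=\sum_i(i-i_0)s^i\log|1-\kappa/r^i|<0,\qquad r\,\partial_rV(\kappa)=\sum_i\frac{i\,s^i\kappa}{r^i-\kappa}>0 .
\]
Hence $r'(s)>0$.

Write $h=\log r$, $s=r^\alpha$ and $t=e^{h\theta/2\pi}$. The function $ht^{-\alpha}V(t)$ is $2\pi$-periodic in $\theta$. Unfolding the sum, its $n$-th Fourier coefficient is the classical Mellin integral
\begin{equation}\label{eq:mellin}
\int_0^\infty t^{-\zeta-1}\log|1-t|\,dt=\frac\pi\zeta\cot\pi\zeta,\qquad\zeta=\alpha+\frac{2\pi{\rm i}n}h .
\end{equation}
The coefficient with $n=0$ must be negative, so $\alpha>1/2$. Thus $s<r(s)<s^2$, and $r(s)$ is an increasing diffeomorphism of $(1,\infty)$. This proves the first assertions.

For $h\le1$ and $n\ne0$, the coefficient equals $-h/(2|n|)+O(h^2/n^2)$. Hence, uniformly in $\theta$,
\[
ht^{-\alpha}V(t)=\frac\pi\alpha\cot\pi\alpha+h\log|2\sin(\theta/2)|+O(h^2).
\]
Setting the maximum equal to zero gives the first part of Eq.~\eqref{eq:asy}.

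Now let $r\to\infty$ and put $\sigma=\sum_{i\ge1}(s/r)^i=s/(r-s)$. On $(1,r)$, the terms of $V$ with $i<0$ sum to $O(h/s)=o(1)$. The terms with $i\ge1$ sum to a number between $-\sigma t/(1-t/r)$ and $-\sigma t$. Therefore
\[
0\le\max_{t>1}\{\log(t-1)-\sigma t\}+o(1)=-\log\sigma-1-\sigma+o(1),
\]
which gives $\limsup\sigma\le1/(\gamma-1)$. The inequality $V(\gamma)\le0$ gives $\liminf\sigma\ge\log(\gamma-1)/\gamma=1/(\gamma-1)$. So $r/s\to\gamma$. Finally, the quotient in Eq.~\eqref{eq:ratio} is continuous and has finite limits as $r\to1$ and $r\to\infty$.
\end{proof}

We shall use the increasing function
\[
A_P(K)=s(K^{1/P})^P=K^{\alpha(K^{1/P})}.
\]

\subsection{New SRJ schemes with integer parameters}

ACCA16 found that the way in which the frequencies are rounded affects the performance. We round the cumulative frequencies, a device familiar from the approximation of subharmonic functions \cite{Yul}.

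\begin{lemma}\label{lem:scheme}
There is an absolute integer $B$ with the following property. Given $P\ge1$ and $K>1$, put $r=(3K)^{1/P}$, $s=s(r)$ and
\begin{equation}\label{eq:scheme}
\omega_i=\frac{r^{P-i}}b,\qquad q_i=\lfloor Bs^i\rfloor-\lfloor Bs^{i-1}\rfloor\quad(i<P),\qquad q_P=1+\Bigl\lceil B\,\frac{s^P-s^{P-1}}{1-s/r}\Bigr\rceil .
\end{equation}
Then $\prod_i|1-\omega_it|^{q_i}\le1/2$ on $[a,b]$, and $\sum_iq_i\le CA_P(3K)$. Levels with $q_i=0$ are omitted.
\end{lemma}

\begin{proof}
The bound on the length follows from Eq.~\eqref{eq:ratio}, since $s^P=A_P(3K)$. For the other bound, rescale so that $[a,b]=[3,r^P]$, and put $W=(1-1/s)V$. Summing separately over $i\le0$ and $i\ge1$, we have for $|z|\ge1$
\[
W(z)\le\log(1+|z|)+\frac{\log r}{s-1}+\frac{1-1/s}{1-s/r}\,|z|\le C|z| .
\]
Here we used $\log r<2\log s$ and Eq.~\eqref{eq:ratio}.

Let $t\in[3,b]$. The function $W$ is harmonic in the upper half-disc with centre $t$ and radius $t/2$. It is non-positive on the diameter and at most $Ct$ on the arc. The harmonic measure of the arc at $t+{\rm i}\delta$ is at most $C\delta/t$. Hence there is an absolute $\delta\in(0,1)$ such that $W(z)\le\frac12\log2$ at $z=t+{\rm i}\delta$. We fix this $z$.

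For $u>B$, put $x(u)=r^i$ when $Bs^{i-1}<u\le Bs^i$, and let $\psi(u)=\log|1-z/x(u)|$. For $i<P$, exactly $q_i$ integers $n$ satisfy $x(n)=r^i$. Also,
\[
\sum_{n>Bs^{P-1}}\frac b{x(n)}\le1+\int_{Bs^{P-1}}^\infty\frac b{x(u)}\,du\le q_P .
\]
Concavity gives $(b/x)\log(1-t/b)\le\log(1-t/x)$ for $x\ge b$. Therefore
\[
\sum_{i=1}^Pq_i\log|1-\omega_it|\le\sum_{n>B}\log|1-t/x(n)|\le\sum_{n>B}\psi(n).
\]

Since $|1-\omega z|^2$ is a convex quadratic in $\omega$, the function $\psi$ is first non-increasing and then non-decreasing, and $\psi\ge\log(\delta/|z|)$. Bound $\psi(n)$ by $\int_{n-1}^n\psi$ on the first part and by $\int_n^{n+1}\psi$ on the second. Exactly one unit interval is left out, so
\[
\sum_{n>B}\psi(n)\le\int_B^\infty\psi(u)\,du+\log\frac{t+1}\delta .
\]
The integral is $B$ times the sum of the terms of $W(z)$ with $i\ge1$. The terms with $i\le0$ sum to at least $\log(t-1)\ge\log2$. The right-hand side is therefore at most
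\[
-\tfrac12B\log(t-1)+\log\bigl((t+1)/\delta\bigr).
\]
For a sufficiently large absolute $B$, this is at most $-\log2$ for all $t\ge3$.
\end{proof}

\subsection{The optimal rate}

For the converse we use the conformal modulus of a family of curves. This is the infimum of $\iint\varrho^2$ over all densities $\varrho\ge0$ whose integral along each curve is at least one. It is conformally invariant and subadditive, and it does not decrease when the curves are replaced by subarcs \cite{Vaisala}.

\begin{lemma}\label{lem:upper}
For all $P\ge1$ and $K>1$, we have $R_P(e^{18}K)\le20/A_P(K)$.
\end{lemma}

\begin{proof}
Take the optimal scheme for $b/a=e^{18}K$, with cumulative frequencies $y_j$ and rate $R=-m$. By Eq.~\eqref{eq:cap}, $R\le\log8$. Choose $Y\in[10/R,20/R]$ so that the numbers $y_jY^n$, with $1\le j\le P$ and $n\in\mathbb Z$, are distinct. In increasing order, they are the cumulative frequencies of a periodic scheme with $P$ levels per period. Equalize this scheme and let $T$ be its period. By Theorem~\ref{th:per}, $A_P(T)\le Y\le20/R$. It suffices to prove that $T\ge K$.

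Let $f$ and $\tilde f$ be the functions of Eq.~\eqref{eq:f} for the finite and the periodic scheme. Both are injective in $\C_+$, because their derivatives have negative imaginary part there. The image of $f$ lies in the strip $-\pi<\im\zeta<0$.

The image of $\tilde f$ lies in the lower half-plane. It sends the negative axis onto $(0,\infty)$ and the intervals between its consecutive zeros $x_i$ onto the slits
\[
\{\re\zeta\le0,\ \im\zeta=-\pi y_jY^n\}.
\]
The relation $\tilde f(Tz)=Y\tilde f(z)$ shows that $\tilde f\to\infty$ at infinity and that its finite cluster values at $0$ lie in $(-\infty,0]$. Hence its image is the comb domain $\Omega$ obtained by removing these slits from the lower half-plane. The function $\vartheta=\arg\tilde f^{-1}$ tends to $\pi$ on the positive axis and to $0$ on the slits.

Put $\nu(\zeta)=\max(\re\zeta,-\im\zeta)$ and $\Omega_0=\{\zeta\in\Omega:\pi/Y<\nu(\zeta)<\pi\}$. Up to a null set, $\Omega_0$ is a fundamental region for $\zeta\mapsto Y\zeta$. Its preimage is a fundamental region for $z\mapsto Tz$, so
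\begin{equation}\label{eq:energy}
\iint_{\Omega_0}|\nabla\vartheta|^2=\pi\log T .
\end{equation}

Consider the images under $f$ of the upper semicircles $|z|=t$, where $a<t<b$ and $t\ne x_i$. This family has modulus $\pi^{-1}\log(b/a)$. Each curve starts at the real point $f(-t)\ge R$. It ends at $f(t)$, which lies on a slit or on $(-\infty,0]$. We divide the curves into three classes.

Those that meet $|\zeta|\le R/2$ cross the half-annulus $R/2<|\zeta|<R$, so their modulus is at most $\pi/\log2$. Those that meet $\re\zeta\ge\pi$ cross the square $(0,\pi)\times(-\pi,0)$, so their modulus is at most $1$.

Follow any remaining curve from its start until it next meets $\partial\Omega$. On this arc $\nu<\pi$, and at the start $\nu\ge R>\pi/Y$. Since $y_P=1$, there is a slit at height $-\pi/Y$. Every point of $\Omega$ with $\nu=\pi/Y$ therefore has positive real part, and satisfies $|\zeta|\le\sqrt2\,\pi/Y<R/2$. The arc avoids such points, so it stays in $\Omega_0$ and ends on a slit. Along it $\vartheta$ changes by $\pi$. Taking $\varrho=|\nabla\vartheta|/\pi$ on $\Omega_0$ and using Eq.~\eqref{eq:energy}, we see that this class has modulus at most $\pi^{-1}\log T$.

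By subadditivity, $18+\log K\le\pi^2/\log2+\pi+\log T$. Since $\pi^2/\log2+\pi<18$, we obtain $T\ge K$.
\end{proof}

\begin{theorem}\label{th:law}
There are absolute constants $c,C>0$ such that, for all $P\ge1$, $K\ge2$ and $0<\varepsilon\le1/2$,
\[
cK^{-\alpha}\le R_P(K)\le CK^{-\alpha},\qquad cK^{\alpha}\log\frac1\varepsilon\le M_P(K,\varepsilon)\le CK^{\alpha}\log\frac1\varepsilon,
\]
where $\alpha=\alpha(K^{1/P})$ is defined by Eq.~\eqref{eq:alpha}. The upper bound on $M_P$ is achieved by repeating the cycle of Eq.~\eqref{eq:scheme}.
\end{theorem}

\begin{proof}
We first show that $(K-1)R_P(K)$ is non-decreasing. Let $U$ belong to the optimal scheme on $[a,b]$, with rate $R$, and let $0<d<a$. Then $U(t+d)-U(d)$ belongs to a $P$-level scheme on $[a-d,b-d]$. Its rate is $R+U(d)$, which is at least $(1-d/a)R$ by the concavity of $U$ on $[0,a]$. At the same time $K-1$ has been divided by $1-d/a$. This proves the monotonicity, and hence
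\begin{equation}\label{eq:lip}
R_P(K)\le2\mu\,R_P(\mu K)\qquad(K\ge2,\ \mu\ge1).
\end{equation}

Lemma~\ref{lem:upper} and Eq.~\eqref{eq:lip} give $R_P(K)\le C/A_P(K)$. For $K\ge6$, Eq.~\eqref{eq:lip} and Lemma~\ref{lem:scheme} give
\[
R_P(K)\ge R_P(K/3)/6\ge c/A_P(K).
\]
For $2\le K\le6$ the same lower bound follows from Eq.~\eqref{eq:MR}. This proves the bounds on $R_P$, and Eq.~\eqref{eq:MR} then gives the lower bound on $M_P$.

The bounds on $R_P$ and Eq.~\eqref{eq:lip} also show that $A_P(3K)\le CA_P(K)$. Repeating the cycle of Lemma~\ref{lem:scheme} $\lceil\log_2(1/\varepsilon)\rceil$ times gives the upper bound on $M_P$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Laplace equation}

For the model problem of YM14 and ACCA16, $a=\sin^2(\pi/2N)$ and $b=2$, so $K$ is of order $N^2$. Fix $\tau>0$ and use $P=\tau\log N+O(1)$ levels. Since $\alpha$ is smooth, Theorem~\ref{th:law} shows that the optimal number of iterations per digit is of exact order
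\[
N^{2\alpha(e^{2/\tau})}.
\]
The exponent lies strictly between the Chebyshev value $1$ and the Jacobi value $2$. If one level is added each time the grid is doubled, it is $2\alpha(4)\approx1.11$.

The two extreme regimes follow from Eq.~\eqref{eq:asy}. For fixed $P$, the gain over a single weight is of order $K^{1-\alpha}=(r^{1-\alpha(r)})^P$, which tends to $\gamma^P$ as $N\to\infty$. The growth of the iteration count proportional to $N$, observed by ACCA16 at fixed $P$, is therefore confined to a finite range of resolutions. In the other direction, the loss with respect to the Chebyshev order is $K^{\alpha-1/2}$, which stays bounded exactly when $(\log K)^2/P$ does.

\subsection{Comparison with the tabulated schemes}

Theorem~\ref{th:per} suggests that the middle levels of an optimal finite scheme should nearly satisfy $\beta_{i+1}/\beta_i=s(\omega_i/\omega_{i+1})$. Table~\ref{tab} tests this on three schemes of ACCA16, with $s(r)$ evaluated from the Fourier coefficients in Eq.~\eqref{eq:mellin}. The comparison is only an illustration and plays no part in the proofs.

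\begin{table}[h]
\centering
\caption{Ratios at the middle levels of schemes tabulated in ACCA16, and the value predicted by Eq.~\eqref{eq:alpha}.}\label{tab}
\begin{tabular}{cccccc}
\hline
$P$&$N$&$i$&$r=\omega_i/\omega_{i+1}$&$\beta_{i+1}/\beta_i$&$s(r)$\\
\hline
10&200&5&3.713&2.064&2.059\\
14&4096&7&3.951&2.138&2.138\\
15&2048&7&3.281&1.912&1.911\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and future work}\label{sec:con}

On a positive spectral interval, the SRJ optimization problem has a single solution for every number of levels, and its non-linear system has no other admissible root. An admissible root found by a local solver is therefore the global optimum. The optimal rate is $K^{-\alpha(K^{1/P})}$ up to absolute constants for $K\ge2$, and the schemes of Eq.~\eqref{eq:scheme} reach this order without solving the system.

We have not optimized the constants in Theorem~\ref{th:law}, and those given by the proof are large. Where tabulated optimal schemes exist, they remain preferable. The results also assume exact arithmetic. In floating point the order of the weights within a cycle matters, as it does for the Chebyshev iteration \cite{LF}, and we have not analysed it. Two further questions are the limit of $K^\alpha R_P(K)$ as $P\to\infty$ with $K^{1/P}$ fixed, and a proof that the middle levels of the optimal scheme converge to the geometric ones, as Table~\ref{tab} suggests.

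\begin{thebibliography}{99}

\bibitem{YM} X.I.A. Yang, R. Mittal, Acceleration of the Jacobi iterative method by factors exceeding 100 using scheduled relaxation, J. Comput. Phys. 274 (2014) 695--708.

\bibitem{ACCA} J.E. Adsuara, I. Cordero-Carri\'on, P. Cerd\'a-Dur\'an, M.A. Aloy, Scheduled Relaxation Jacobi method: improvements and applications, J. Comput. Phys. 321 (2016) 369--413; arXiv:1511.04292.

\bibitem{Young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953) 243--255.

\bibitem{CJM} J.E. Adsuara, I. Cordero-Carri\'on, P. Cerd\'a-Dur\'an, V. Mewes, M.A. Aloy, On the equivalence between the Scheduled Relaxation Jacobi method and Richardson's non-stationary method, J. Comput. Phys. 332 (2017) 446--460; arXiv:1607.03712.

\bibitem{Bojanov} B.D. Bojanov, A generalization of Chebyshev polynomials, J. Approx. Theory 26 (1979) 293--300.

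\bibitem{FNR} B. Farkas, B. Nagy, Sz.Gy. R\'ev\'esz, On the weighted Bojanov--Chebyshev problem and the sum of translates method of Fenton, arXiv:2112.10169.

\bibitem{dBP} C. de Boor, A. Pinkus, Proof of the conjectures of Bernstein and Erd\H{o}s concerning the optimal nodes for polynomial interpolation, J. Approx. Theory 24 (1978) 289--303.

\bibitem{Barrow} D.L. Barrow, On multiple node Gaussian quadrature formulae, Math. Comp. 32 (1978) 431--439.

\bibitem{EY} A. Eremenko, P. Yuditskii, Comb functions, Contemp. Math. 578 (2012) 99--118; arXiv:1109.1464.

\bibitem{Dubinin} V.N. Dubinin, Condenser Capacities and Symmetrization in Geometric Function Theory, Birkh\"auser, Basel, 2014.

\bibitem{Yul} R.S. Yulmukhametov, Approximation of subharmonic functions, Anal. Math. 11 (1985) 257--282.

\bibitem{Vaisala} J. V\"ais\"al\"a, Lectures on $n$-Dimensional Quasiconformal Mappings, Lecture Notes in Math. 229, Springer, Berlin, 1971, Sects.~6--8.

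\bibitem{LF} V.I. Lebedev, S.A. Finogenov, Ordering of the iterative parameters in the cyclical Chebyshev iterative method, USSR Comput. Math. Math. Phys. 11 (1971) 155--170.

\end{thebibliography}
\end{document}
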